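# A Short Convergence Proof for a Nonmonotone Line Search Filter Algorithm, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the nonmonotone line search filter algorithm of Jin and Wang for nonlinear equations. When the filter is augmented finitely often, their limit relation is proved under their assumptions. When it is augmented infinitely often, their theorem is false as printed. We prove it under three further conditions: the switching constant is less than one, the multipliers are bounded, and the memory either has length at most two or is reset by a simple rule. The original argument already uses the first two. Examples show that none of the three can be omitted.

## 1. Introduction

Let $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. The problem is to solve

$$c_i(x)=0,\qquad i=1,\dots,m. \tag{1.1}$$

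Newton's method needs a safeguard far from a solution. One such safeguard is the filter of Fletcher and Leyffer [1], which rejects a point that is dominated by an earlier one in both objective value and infeasibility. Convergence theories appear in [2, 3] and, for line searches, in the work of Wächter and Biegler [4], whose analysis is still followed in recent papers such as [5]. The streamlined proof in [6] concerns a different method, with a funnel in place of the filter. Nonmonotone line searches originate with Grippo, Lampariello and Lucidi [7]; see [8] for a version with weighted averages.

Nie et al. [9] partition the equations into groups $S_1,S_2$ and apply a line search filter method to

$$\min\ \|c_{S_1}(x)\|^2\quad\text{s.t.}\quad c_{S_2}(x)=0. \tag{1.2}$$

Jin and Wang [10] proposed a nonmonotone version. Let $s_k$ be its search direction, $h_k$ the norm of the current constraints, and $\mathcal A$ the set of iterations that augment the filter. Their main result [10, Theorems 3.3 and 3.6] states that an infinite run satisfies

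$$\lim_{k\to\infty}(h_k+\|s_k\|)=0\quad\text{if }|\mathcal A|<\infty, \tag{1.3}$$

$$\liminf_{k\to\infty}(h_k+\|s_k\|)=0\quad\text{if }|\mathcal A|=\infty. \tag{1.4}$$

We prove (1.3) as stated. **Statement (1.4) is false under the printed hypotheses, so we prove a corrected form of it.** We add two assumptions.

- (A5) requires a switching constant $\xi<1$ and bounded multipliers. Both are used in [10, (3.22)] without being assumed.
- (A6) requires memory length at most two, or else a small modification that resets the memory.

For the unmodified algorithm with longer memory, we prove (1.4) under (A5) when the switching exponent $s_\theta$ exceeds $1/2$ and restoration occurs finitely often. The further claim in [10], that independent gradients yield a solution of (1.1), needs independence at the limit point and is proved in that form.

Two observations keep the proof short. First, a step can raise the objective by at most a fixed multiple of its predicted decrease. Combined with the Armijo condition, this gives a one-line recursion. It replaces the weighted induction of [10] and the backward induction of [7] and [12, Lemma 3.7], and it needs no lower bound on the weights. Bounds on the one-step increase are used in [11] and [12, Lemma 3.9] to study convergence of the iterates.

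Second, if (1.4) fails, the objective eventually stays below every newly added filter corner, so only finitely many corners matter. This covers all $s_\theta\in(0,1)$, whereas the exponent condition of [4, 5] corresponds to $s_\theta>1/2$.

The other ingredients are known. The Taylor estimates, the positivity of the corners, and the use of an interval of acceptable step sizes come from [4]. Lemma 3.4 is the usual filter argument [1, 2], written with compactness as in [3]. Everything needed is proved below.

Section 2 states the algorithm, Section 3 contains the proof, and Section 4 gives the counterexamples.

## 2. The Nonmonotone Line Search Filter Algorithm

For the partition $(S_1^k,S_2^k)$ of iteration $k$, put

$$f_k(x)=\|c_{S_1^k}(x)\|^2,\quad h_k(x)=\|c_{S_2^k}(x)\|,\quad \theta_k(x)=h_k(x)^2,\quad p_k(x)=(\theta_k(x),f_k(x)).$$

The function $f_k$ is called $m_k$ in [10]. We omit the argument when it is $x_k$. Maxima and inequalities of pairs are componentwise. The parameters are $\gamma_\theta,\gamma_m,s_\theta\in(0,1)$, $\xi\in(0,1]$, $\tau_3\in(0,1/2)$, $0<\rho_1<\rho_2<1$, an integer $M\ge1$, and a tolerance $\epsilon\ge0$.

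With $g_k=\nabla f_k(x_k)$, $A_k=\nabla c_{S_2^k}(x_k)$ and a symmetric Hessian approximation $B_k$, the direction solves

$$B_ks_k+A_k\lambda_k=-g_k,\qquad A_k^Ts_k=-c_{S_2^k}(x_k). \tag{2.1}$$

The predicted decrease is therefore

$$D_k:=-g_k^Ts_k=s_k^TB_ks_k-\lambda_k^Tc_{S_2^k}(x_k). \tag{2.2}$$

A memory length $\ell_k\le M$ and positive weights $\omega_{kr}$ of sum one define the reference pair

$$\bar p_k=(\bar\theta_k,\bar f_k)=\max\Big\{p_k,\ \sum_{r=0}^{\ell_k-1}\omega_{kr}\,p_{k-r}\Big\}. \tag{2.3}$$

The corner $(a_k,b_k)$ and its quadrant are

$$a_k=(1-\gamma_\theta)\bar\theta_k,\qquad b_k=\bar f_k-\gamma_m\theta_k,\qquad Q_k=[a_k,\infty)\times[b_k,\infty). \tag{2.4}$$

The filter is $\mathcal F_k=\bigcup_{i\in\mathcal A,\ i<k}Q_i$.

For a trial point $y=x_k+\alpha s_k$, the sufficient reduction, switching and Armijo conditions are, respectively,

$$\theta_k(y)\le a_k\quad\text{or}\quad f_k(y)\le b_k, \tag{2.5}$$

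$$D_k>\xi s_k^TB_ks_k\quad\text{and}\quad \alpha D_k>\theta_k^{s_\theta}, \tag{2.6}$$

$$f_k(y)\le\bar f_k-\tau_3\alpha D_k. \tag{2.7}$$

Call $k$ a *descent iteration* if the first inequality in (2.6) holds. The smallest permitted step size is

$$\alpha_k^{\min}=\begin{cases}\min\{1-a_k/\theta_k,\ (f_k-b_k)/D_k,\ \theta_k^{s_\theta}/D_k\}&\text{in a descent iteration},\\ 1-a_k/\theta_k&\text{otherwise}.\end{cases} \tag{2.8}$$

The first entry of the minimum is omitted if $\theta_k=0$.

Let $\hat p_k(y)$ be the value that $\bar p_{k+1}$ would have with $x_{k+1}=y$, the same partition, and $\ell_{k+1}=\min\{\ell_k+1,M\}$. We say that $y$ is *blocked* if $\hat p_k(y)\in\mathcal F_k$. In [10] the reference pair of a trial point is tested without being written out. The definition given here is the one that matches Step 6 and the area argument of that paper.

*Algorithm 2.1* ([10]).

*Step 1.* Choose $x_0$ and form its partition, with the $n_0$ largest squared residuals in $S_1$. Set $k=0$, $\ell_0=1$ and $\mathcal A=\emptyset$.

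*Step 2.* Stop if $\|c(x_k)\|\le\epsilon$. Solve (2.1), going to Step 5 if this is impossible. Stop if $\|s_k\|\le\epsilon$.

*Step 3.* Start with $\alpha=1$, and after each rejection choose the next step size in $[\rho_1\alpha,\rho_2\alpha]$. Go to Step 5 as soon as $\alpha<\alpha_k^{\min}$. Accept an unblocked trial point if (2.6) and (2.7) hold (*f-type*), or if (2.6) fails and (2.5) holds (*h-type*).

*Step 4.* With the accepted step size $\alpha_k$, set $x_{k+1}=x_k+\alpha_ks_k$ and $\ell_{k+1}=\min\{\ell_k+1,M\}$. After an f-type step, keep the partition. After an h-type step, add $k$ to $\mathcal A$ and recompute the partition, but keep the old one if the new one gives $\bar p_{k+1}\in\mathcal F_{k+1}$. Increase $k$ and go to Step 2.

*Step 5 (restoration).* Find a point $x_{k+1}$ satisfying (2.5) and $p_k(x_{k+1})\notin\mathcal F_k$. Add $k$ to $\mathcal A$, keep the partition, and set $\ell_{k+1}=1$. Increase $k$ and go to Step 2.

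We also consider the following modification.

*Reset rule.* A trial point $y$ is blocked only when $p_k(y)\in\mathcal F_k$. If the accepted point has $\hat p_k(y)\in\mathcal F_k$, Step 4 uses $\ell_{k+1}=1$.

The analysis in [10] uses both tests: its Lemma 3.4 concerns $p_k(y)$, while its area argument needs the reference pairs to avoid the filter. The reset rule reconciles the two. All results of Section 3 hold for either version, subject to their stated assumptions.

## 3. Global Convergence of the Algorithm

Throughout this section the run is infinite, and we assume the following.

*Assumptions.*

(A1) All sampled points lie in a compact set.

(A2) The functions $c_i$ are twice continuously differentiable, as in (1.1).

(A3) The eigenvalues of all $B_k$ lie in an interval $[\kappa_1,\kappa_2]$ with $\kappa_1>0$.

(A4) System (2.1) is solvable for every $k$, and $\{s_k\}$ is bounded.

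These are the assumptions of [10], except that we retain only solvability from the rank condition imposed there.

Since the algorithm does not stop, $s_k\ne0$. If $\theta_k=0$ and $\xi<1$, then (2.2) gives (2.6) for all $\alpha>0$, and $\alpha_k^{\min}\le0$, so the iteration is f-type. If $\xi=1$, then (2.8) is defined only when $\theta_k>0$. In either case,

$$\theta_k>0\quad\text{and}\quad a_k>0\qquad(k\in\mathcal A). \tag{3.1}$$

Whenever $\alpha_k<1$, we denote the last rejected step size by $\beta_k\in[\alpha_k/\rho_2,\alpha_k/\rho_1]$ and put $y_k=x_k+\beta_ks_k$.

**Lemma 3.1.** *There is $L\ge1$ such that, for all $k$, $\alpha\in(0,1]$ and $y=x_k+\alpha s_k$,*

$$|h_k(y)-(1-\alpha)h_k|\le L\alpha^2, \tag{3.2}$$

*and, in a descent iteration,*

$$|f_k(y)-f_k+\alpha D_k|\le L\alpha^2D_k. \tag{3.3}$$

*If, in a descent iteration,*

$$2\gamma_m\theta_k/D_k\le\alpha\le1/(2L), \tag{3.4}$$

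*then $\alpha\ge\alpha_k^{\min}$, $f_k(y)<f_k$, and the trial point $y$ is accepted unless it is blocked.*

*Proof.* There are finitely many partitions, and all segments $[x_k,x_k+s_k]$ lie in one ball. Taylor's theorem and (2.1) give (3.2). They also bound the left side of (3.3) by a constant times $\alpha^2\|s_k\|^2$, and $\|s_k\|^2\le D_k/(\xi\kappa_1)$ in a descent iteration.

Under (3.4) we get $f_k(y)\le f_k-\alpha D_k/2$, which implies both (2.5) and (2.7). Finally, $\alpha_k^{\min}\le(f_k-b_k)/D_k\le\gamma_m\theta_k/D_k$. □

By (2.7) and (3.3), every f-type iteration satisfies

$$f_{k+1}\le\bar f_k-\tau_3\alpha_kD_k,\qquad f_{k+1}\le f_k+L\alpha_kD_k,\qquad D_k>0. \tag{3.5}$$

**Lemma 3.2.** *If (3.5) holds for all large $k$, then $\alpha_kD_k\to0$.*

*Proof.* The numbers $\Phi_k=\max\{f_{k-M+1},\dots,f_k\}\ge\bar f_k$ are nonnegative and eventually nonincreasing, so they converge. Put $q=\tau_3/(L+\tau_3)$. Eliminating $\alpha_jD_j$ from (3.5) gives $f_{j+1}\le(1-q)\Phi_j+qf_j$. Hence, for large $k$,

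$$\Phi_k-f_{j+1}\ge q(\Phi_k-f_j)\qquad(j>k).$$

Starting from $\Phi_k-f_{k+1}\ge\tau_3\alpha_kD_k$, we obtain $q^{M-1}\tau_3\alpha_kD_k\le\Phi_k-\Phi_{k+M}\to0$. □

**Theorem 3.3.** *Under (A1)–(A4), if $|\mathcal A|<\infty$, then $h_k+\|s_k\|\to0$.*

*Proof.* All late iterations are f-type. Thus $\alpha_kD_k\to0$ by Lemma 3.2, and $\theta_k\to0$ by (2.6).

Suppose that $\alpha_k\to0$ along a subsequence. There $\beta_k$ satisfies (2.6) because $\beta_k>\alpha_k$, and eventually satisfies (2.7) by (3.3). So $y_k$ was blocked, which in either version implies $\hat p_k(y_k)\in\mathcal F_k$. By (3.2), the first coordinate of $\hat p_k(y_k)$ tends to zero. This is impossible, since there are finitely many corners and each has $a_i>0$.

Therefore $\alpha_k$ is bounded away from zero, and $\xi\kappa_1\|s_k\|^2\le D_k\to0$. □

For $|\mathcal A|=\infty$ we use two more assumptions.

(A5) $\xi<1$, and $\{\lambda_k\}$ is bounded.

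(A6) $M\le2$, or the reset rule is used.

By (2.1), the multipliers are bounded if the constraint gradients are independent throughout the compact set in (A1).

**Lemma 3.4.** *For every $k$,*

$$\bar p_{k+1}\notin\mathcal F_k. \tag{3.6}$$

*If $|\mathcal A|=\infty$, then $\theta_k\to0$ along $\mathcal A$.*

*Proof.* If the partition changes, Step 4 enforces (3.6). Otherwise $\bar p_{k+1}$ equals $\hat p_k(x_{k+1})$, or $p_k(x_{k+1})$ after a restoration or reset, and that pair was found to lie outside $\mathcal F_k$.

Suppose that $\theta_k\ge\eta>0$ on an infinite subset of $\mathcal A$, and pass to a subsequence on which $\bar p_k$ converges. On it, $(a_i,b_i)\le\bar p_i-\eta(\gamma_\theta,\gamma_m)$. Hence $\bar p_j\in Q_i\subseteq\mathcal F_{j-1}$ for large members $i$ and $j\ge i+2$, contrary to (3.6). □

**Lemma 3.5.** *Assume (A6). If $y$ is blocked in iteration $k$ and $f_k(y)<f_k$, then some $i\in\mathcal A$ with $i<k$ satisfies*

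$$b_i<f_k\qquad\text{and}\qquad\theta_k\le a_i\le\theta_k(y).$$

*Proof.* Every corner of $\mathcal F_k$ satisfies $\theta_k\le a_i$ or $f_k\le b_i$. For $i<k-1$ this follows from $p_k\le\bar p_k\notin\mathcal F_{k-1}$. For $i=k-1$ it follows from (2.5), or from Step 4 if the partition changed.

By (A6), the pair tested for $y$ has the form $\max\{p_k(y),(1-t)p_k(y)+tp_k\}$ with $0\le t<1$. It lies in some $Q_i$ of the filter. Its second coordinate is less than $f_k$, so $b_i<f_k$, and therefore $\theta_k\le a_i$. If also $\theta_k(y)<a_i$, its first coordinate would be less than $a_i$, which is impossible. □

**Theorem 3.6.** *Under (A1)–(A6), if $|\mathcal A|=\infty$, then $\liminf_{k\to\infty}(h_k+\|s_k\|)=0$.*

*Proof.* Since $h_k=\|A_k^Ts_k\|=O(\|s_k\|)$, it suffices to rule out $\|s_k\|\ge\eta>0$ for all $k$. Suppose this holds. By (2.2), (A5) and Lemma 3.4, every large $k\in\mathcal A$ is a descent iteration. So is every f-type iteration. Thus $D_k\ge\delta:=\xi\kappa_1\eta^2$ for all large $k$.

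*Step sizes on $\mathcal A$.* Let $k\in\mathcal A$ be large and put $t_k=h_k/(2L)>0$. Because $\theta_k=h_k^2$ and $h_k$ is small, every $\alpha\in[\rho_1t_k,t_k]$ satisfies (3.4). By (3.2), it also gives $h_k(x_k+\alpha s_k)\le(1-\alpha/2)h_k<h_k$. By Lemmas 3.1 and 3.5, such a step size is at least $\alpha_k^{\min}$, is not blocked, and is accepted if tried.

Backtracking cannot jump over this interval, so restoration is not invoked and the iteration is h-type. Since (2.6) fails at $\alpha_k$,

$$\rho_1h_k/(2L)\le\alpha_k\le\theta_k^{s_\theta}/\delta. \tag{3.7}$$

*The objective stays below the new corners.* Along $\mathcal A$, (3.7) and (3.2) show that $\alpha_k\to0$ and that $\theta_k$ and $\theta_k(x_{k+1})$ are $O(\alpha_k^2)$. Whatever the new partition is, $f_{k+1}\le f_k(x_{k+1})+\theta_k(x_{k+1})$. Hence, for large $k\in\mathcal A$,

$$f_{k+1}+\gamma_m\theta_k\le f_k-\tfrac12\alpha_kD_k+O(\alpha_k^2)\le f_k-\tau_3\alpha_kD_k. \tag{3.8}$$

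So (3.5) holds for all large $k$, and Lemma 3.2 gives $\alpha_k\to0$ along the whole sequence. By (3.3) and (3.8), there is $K$ such that $f_k$ decreases for $k\ge K$ and

$$f_k\le f_{i+1}<f_i-\gamma_m\theta_i\le b_i\qquad(i\in\mathcal A,\ K\le i<k). \tag{3.9}$$

*The old corners cannot block.* Along $\mathcal A$ we have $\alpha_k<\beta_k\to0$, so $\beta_k$ eventually satisfies (3.4). Thus $y_k$ was blocked and $f_k(y_k)<f_k$. Lemma 3.5 gives a corner with $b_i<f_k$ and $a_i\le\theta_k(y_k)$, and (3.9) forces $i<K$. But $\theta_k(y_k)\to0$ along $\mathcal A$ by (3.2), while the finitely many corners with $i<K$ have $a_i>0$. This is a contradiction. □

**Corollary 3.7.** *In either theorem, let $x^*$ be the limit of a subsequence with a fixed partition and $s_k\to0$. Such a point exists, and in Theorem 3.3 every limit point qualifies. Then $c_{S_2}(x^*)=0$. If the multipliers are bounded, $x^*$ is a KKT point of (1.2). If $\nabla c_1(x^*),\dots,\nabla c_m(x^*)$ are independent, $x^*$ solves (1.1).*

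*Proof.* Existence follows from compactness. By (2.1), along the subsequence $c_{S_2}(x_k)\to0$ and

$$\sum_{i\in S_1}2c_i(x_k)\nabla c_i(x_k)+\sum_{i\in S_2}(\lambda_k)_i\nabla c_i(x_k)=-B_ks_k\to0.$$

A convergent subsequence of multipliers gives the KKT conditions. Independence at $x^*$ forces all the coefficients to tend to zero, so $c_{S_1}(x^*)=0$. □

This completes the main proof. The following supplement covers the unmodified algorithm with any $M$.

**Proposition 3.8.** *Assume (A1)–(A5), $s_\theta>1/2$, and $|\mathcal A|=\infty$. If restoration occurs finitely often, then $h_k+\|s_k\|\to0$ along $\mathcal A$.*

*Proof.* Otherwise $\|s_k\|\ge\eta>0$ on infinitely many h-type iterations. As in Theorem 3.6, the late ones are descent iterations with $D_k\ge\delta$. On them $\alpha_k\le\theta_k^{s_\theta}/\delta=o(h_k)$, so $\beta_k=o(h_k)$. Since $\beta_k-\alpha_k\ge(1-\rho_2)\beta_k$, Lemma 3.1 eventually gives

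$$h_k(y_k)-h_k(x_{k+1})\le-(1-\rho_2)\beta_kh_k+2L\beta_k^2<0,$$

$$f_k(y_k)-f_k(x_{k+1})\le\big(-(1-\rho_2)\beta_k+2L\beta_k^2\big)D_k<0.$$

So $y_k$, like $x_{k+1}$, is unblocked and satisfies (2.5). It satisfies (2.7) by (3.3), and therefore could not have been rejected. □

## 4. Counterexamples

We take $\gamma_\theta=\gamma_m=0.1$ and $s_\theta=0.9$, as in the experiments of [10], with equal weights and $n_0=1$. In every example $S_1=\{1\}$ throughout, (A1)–(A4) hold, and the constraint Jacobian has full rank at every iterate. In Examples 4.1–4.4, relation (1.4) fails and any tolerance $\epsilon<1/2$ may be used.

*Example 4.1 ($\xi<1$ is needed).* Let $c(u,v)=(u,v^2)$, $\xi=1$, $M=1$, $B_k=I$ and $x_0=(2,1)$. Then $s_k=(-2u,-v/2)$, $\lambda_k=1/4$, and $D_k=4u^2<\|s_k\|^2$. Each full step divides $\theta$ by $16$ and is accepted as h-type. Hence $x_k=(2(-1)^k,2^{-k})$ and $\|s_k\|\ge4$.

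*Example 4.2 (bounded multipliers are needed).* Let $c(u,v)=(5,\ u^2,\ u^4(5-v^2))$, $\xi<1$, $M=1$, $B_k=I$ and $x_0=(1,1)$. When $v=\pm1$ and $u\neq0$, (2.1) gives $s_k=(-u/2,-2v)$ and $D_k=0$. Each full step divides $\theta$ by at least $16$ and is accepted as h-type. Hence $x_k=(2^{-k},(-1)^k)$ and $\|s_k\|\ge2$.

*Example 4.3 ((A6) is needed).* Let $c(u,v,z)=(u,\ v+z^2)$, $\xi<1$ and $M=3$, without the reset rule. The two gradients are independent everywhere. Put $\eta_j=0.99^j/100$ and $Z_j=(5+\eta_j,0,\eta_j)$. We construct the run

$$Z_j\ \xrightarrow{\text{restoration}}\ (-10,0,0)\to(-1,0,0)\to(6,0,0)\to Z_{j+1},\qquad j=0,1,\dots.$$

The last three arrows are full steps. At $Z_j$ the direction is $s=(\pm1,-\eta_j^2-2\eta_j,1)$, with the plus sign only for $j=0$. All these directions satisfy the linearized constraint.

To realize them in (2.1), put $r=-g-\lambda\nabla c_2$ and

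$$B=I-\frac{ss^T}{s^Ts}+\frac{rr^T}{s^Tr}.$$

Then $Bs=r$, and $B$ is positive definite if $s^Tr=D+\lambda c_2>0$. Take $\lambda$ large at $Z_0$ and $\lambda=0$ elsewhere. The pairs $(s,r)$ lie in a compact set on which $s^Tr>0$, so (A3) and (A5) hold.

At each $Z_j$ the reference pair equals the point's own pair, since for $j\ge1$ the two preceding pairs are $(0,36)$ and $(0,1)$. Thus $\alpha^{\min}>0$ there, and the corner is

$$\big(0.9\eta_j^4,\ (5+\eta_j)^2-0.1\eta_j^4\big).$$

Every trial point from $Z_j$ has $c_2=(1-\alpha)\eta_j^2+\alpha^2\ge\eta_j^2-\eta_j^4/4$, and hence $\theta>0.99\eta_j^4$. We now check each move.

- At $Z_0$ we have $D<0$, and every trial point increases $f$. Both (2.5) and (2.6) fail, so restoration is invoked.
- The point $(-10,0,0)$ has $\theta=0$, so it is always an admissible outcome of restoration.
- The three full steps start from $\theta=0$ and satisfy (2.6). Their reference values are $100$, $50.5$ and $137/3$. Their predicted decreases are $180$, $14$ and less than $12$. Their new objective values are $1$, $36$ and less than $26$. So (2.7) holds.
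- These steps are not blocked. The first two tested pairs have first coordinate zero. The third has second coordinate $(5+\eta_{j+1})^2$, which is below every existing corner because $(5+\eta_i)^2-(5+\eta_{i+1})^2>0.1\eta_i>0.1\eta_i^4$.
- At $Z_j$ with $j\ge1$, every tested pair has first coordinate above $0.99\eta_j^4>0.9\eta_{j-1}^4$. Its second coordinate is at least $(16+25+36)/3>5.01^2$. The corner of $Z_{j-1}$ therefore blocks every trial point, and restoration is invoked.

Along this run $\|s_k\|\ge0.99$ and $\|c(x_k)\|\ge1$. The example uses the freedom in the restoration step (Step 8 of [10]) and makes no claim about a particular restoration routine.

*Example 4.4 (the unaveraged test alone does not suffice).* One might instead read the filter test of [10] as $p_k(y)\in\mathcal F_k$, with no reset. Then the algorithm can cycle. Let $c(u,v)=(u,\ v^3-2v+2)$, $M=2$ and $\xi=1/2$, and consider

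$$(10,1)\to(-3,0)\to(4,1)\to(-3,0)\to(4,1)\to\cdots.$$

The second coordinate follows the classical Newton cycle of this cubic. Each step $s=(s_u,\pm1)$ solves (2.1) with $B=\operatorname{diag}(-2u/s_u,300)$, and (A5) holds. Since $D\le260$ and $s^TBs=D+300$, condition (2.6) always fails.

The only corners are $(0.9,99.9)$, $(3.6,54.1)$, $(2.25,15.9)$ and $(3.6,12.1)$. The pairs $(4,9)$ and $(1,16)$ of the two cycling points lie outside all four quadrants. So every full step is accepted as h-type.

*Example 4.5 (independence is needed at the limit point).* Let $c(u,v)=(u^2+1,v)$, $\xi<1$, $B_k=16I$, $\epsilon=0$ and $x_0=(1,0)$. The second derivative of $(u^2+1)^2$ is at most $16$ on $[0,1]$, so every full step is accepted as f-type. Then $u_{k+1}=u_k(3-u_k^2)/4$ stays positive and tends to zero. The gradients are independent at every iterate, but (1.1) has no solution.

## References

[1] R. Fletcher and S. Leyffer, "Nonlinear programming without a penalty function," *Mathematical Programming*, vol. 91, pp. 239–269, 2002.

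[2] R. Fletcher, N. I. M. Gould, S. Leyffer, P. L. Toint, and A. Wächter, "Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming," *SIAM Journal on Optimization*, vol. 13, pp. 635–659, 2002.

[3] C. C. Gonzaga, E. Karas, and M. Vanti, "A globally convergent filter method for nonlinear programming," *SIAM Journal on Optimization*, vol. 14, pp. 646–669, 2003.

[4] A. Wächter and L. T. Biegler, "Line search filter methods for nonlinear programming: motivation and global convergence," *SIAM Journal on Optimization*, vol. 16, pp. 1–31, 2005.

[5] M. Xu and I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487, 2026.

[6] D. Kiessling, S. Leyffer, and C. Vanaret, "A unified funnel restoration SQP algorithm," arXiv:2409.09208, 2024.

[7] L. Grippo, F. Lampariello, and S. Lucidi, "A nonmonotone line search technique for Newton's method," *SIAM Journal on Numerical Analysis*, vol. 23, pp. 707–716, 1986.

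[8] Z. S. Yu and D. G. Pu, "A new nonmonotone line search technique for unconstrained optimization," *Journal of Computational and Applied Mathematics*, vol. 219, pp. 134–144, 2008.

[9] P.-Y. Nie, M.-Y. Lai, S.-J. Zhu, and P.-A. Zhang, "A line search filter approach for the system of nonlinear equations," *Computers & Mathematics with Applications*, vol. 55, pp. 2134–2141, 2008.

[10] Z. Jin and Y. Wang, "A nonmonotone line search filter algorithm for the system of nonlinear equations," *Mathematical Problems in Engineering*, vol. 2012, Article ID 971468, 2012.

[11] Y. Qian, T. Tao, S. Pan, and H. Qi, "GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property," arXiv:2504.11385, 2025.

[12] P. Liu, B. Mordukhovich, and H. Shen, "Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization," arXiv:2612.26320, 2026.
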